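\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\varepsilon}
\title{\textbf{Limits of AnyPrice-Share Guarantees\\ and Minimum-EFX-Share Witnesses}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $n$ agents with additive valuations, Akrami, Ashuri, and Mehlhorn compute EFL allocations that give every agent a $\frac{2n}{3n-1}$ fraction of her AnyPrice share (APS) and all, or almost all, of her minimum EFX share (MXS). They certify the latter guarantee by a \emph{witness}, a partition that bounds MXS from above. We study how far the APS factor and the witnesses can be improved.

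First, for every $n\ge5$, no APS factor above $11/12$ can be guaranteed, even for identical valuations. The smallest upper bound previously known to us for equal entitlements is $20/21$.

Second, we determine the best approximation ratio for witnesses. A witness of value at most $7/6$ times MXS is computable in polynomial time. When $n$ is part of the input, approximating MXS within any smaller constant is strongly NP-hard.

Third, we determine the cost of higher accuracy. Ratio $1+\eps$ is achievable in time $2^{O(n/\eps)}$ times a polynomial. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor for $n\ge3$ and $\eps$ at most any constant below $1/6$. Two agents admit a fully polynomial approximation scheme, while three do not unless $\mathrm P=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

A set $M$ of $m$ indivisible goods is to be divided among $n$ equally entitled agents. Agent $i$ has a nonnegative additive valuation $v_i$ and receives a bundle $A_i$. The allocation is complete if the bundles partition $M$.

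\paragraph{Envy-based fairness.}
Under EFX, an agent's envy must vanish whichever good is removed from the envied bundle. The weaker condition EFL~\cite{BBMN18} asks that, for all $i,j$ with $|A_j|\ge2$, some $g\in A_j$ satisfy $\max\{v_i(g),v_i(A_j\setminus\{g\})\}\le v_i(A_i)$.

\paragraph{Share-based fairness.}
A share depends only on $n$ and on one valuation $v$, so we usually omit the agent's index. The \emph{maximin share} (MMS), written $\mu$, is the largest value that all bundles of an $n$-partition can reach at once~\cite{B11}. Two other shares are the subject of this paper.

\begin{definition}[AnyPrice share~\cite{BEF21}]
The APS, written $\tau$, is the largest number such that, for all nonnegative prices of total one, some bundle of price at most $1/n$ has value at least $\tau$.
\end{definition}

\begin{definition}[Minimum EFX share~\cite{CGRSV23} and witnesses~\cite{AAM26}]
The \emph{score} of a bundle is $s(B)=\max_{g\in B}v(B\setminus\{g\})$, with $s(\varnothing)=0$. An \emph{MXS upper witness}, or simply a \emph{witness}, is a partition $(T;B_1,\ldots,B_{n-1})$ of $M$ with $s(B_j)\le v(T)$ for all $j$. Its \emph{value} is $v(T)$. The MXS, written $\xi$, is the least value of a witness.
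\end{definition}

An allocation is $\alpha$-APS or $\alpha$-MXS if every agent gets at least $\alpha$ times the corresponding share. The shares satisfy $\xi\le\mu\le\tau\le v(M)/n$.

\paragraph{Simultaneous guarantees and their certificates.}
Akrami, Ashuri, and Mehlhorn~\cite{AAM26} compute a complete allocation that is EFL, $\frac{2n}{3n-1}$-APS and $(1-\eps)$-MXS, in time polynomial in the input length and $1/\eps$. A pseudopolynomial variant gives exact MXS. Since evaluating MXS is NP-hard~\cite{CGRSV23}, both algorithms work with witnesses. They output one of value $b_i$ for each agent, and guarantee $v_i(A_i)\ge(1-\eps)b_i$ and $v_i(A_i)\ge b_i$, respectively.

There are two quantities to improve. One is the APS factor, whose improvement those authors leave open. The other is the ratio $b_i/\xi_i$, which measures how much the witness overstates the agent's share. Their witnesses satisfy $b_i\le\mu_i$, and $\mu_i\le\frac74\xi_i$ by~\cite{CGRSV23}. The ratio can be as large as $5/3$ (Remark~\ref{rem:greedy}).

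\subsection{Main Results}

Let $\ell$ be the input length, with values written in binary and $n$ in unary. The first result limits every APS guarantee, whether or not it is combined with other requirements.

\begin{theorem}[A ceiling for APS]\label{thm:aps}
For every $n\ge5$, there is an additive valuation on $n+7$ goods with $\tau\ge12$ and $\mu\le11$. For $n$ agents with this valuation, no allocation is $\alpha$-APS for any $\alpha>11/12$.
\end{theorem}

Since $\mu\le\tau$, upper bounds for MMS also hold for APS. The strongest ones that we know are $20/21$ for four agents~\cite{EG26} and $1-\Omega(1/\log n)$ for large $n$~\cite{FG26}. We do not know whether $11/12$ is tight. For witnesses, our upper and lower bounds match.

\begin{theorem}[The threshold for MXS is $7/6$]\label{thm:threshold}
For nonnegative rational additive valuations, with $n$ part of the input:
\begin{enumerate}[label=(\alph*)]
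\item A witness of value at most $\frac76\xi$ can be computed in time $\poly(\ell)$.
\item For every fixed $0<\eps<1/6$, it is strongly NP-hard, given $n$, $v$ and $t$, to distinguish $\xi\le t$ from $\xi>(1+\eps)t$.
\end{enumerate}
\end{theorem}

In contrast, MMS has a polynomial-time approximation scheme~\cite{W97}. The next theorem describes the running time needed below the threshold.

\begin{theorem}[The cost of higher accuracy]\label{thm:accuracy}
For nonnegative rational additive valuations and rational $0<\eps<1$:
\begin{enumerate}[label=(\alph*)]
\item A witness of value at most $(1+\eps)\xi$ can be computed in time $2^{O(n/\eps)}\poly(\ell)$, and in time $\poly(\ell,1/\eps)$ if $n=2$.
\item Fix $\eps_0<1/6$. Given a 3-CNF formula with $N$ clauses, and any $n\ge3$ and $\eps\le\eps_0$ with $n/\eps\ge13000N$, one can construct $v$ and $t$ in time $\poly(n,1/\eps)$ such that $\xi\le t$ if the formula is satisfiable and $\xi>(1+\eps)t$ otherwise.
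\end{enumerate}
\end{theorem}

The Exponential Time Hypothesis (ETH) excludes $2^{o(N)}$-time algorithms for 3-SAT with $N$ clauses~\cite{IPZ01}. By part~(b), it excludes $(1+\eps)$-approximation of MXS in time $2^{o(n/\eps)}\poly(\ell)$. This holds however the quantity $n/\eps$ is split between its two factors, in particular for each fixed $n\ge3$ and for each fixed $\eps<1/6$. Part~(b) also rules out a fully polynomial scheme for any fixed $n\ge3$, unless $\mathrm P=\mathrm{NP}$.

\begin{corollary}[Certifying allocations]\label{cor:allocations}
For additive valuations:
\begin{enumerate}[label=(\alph*)]
\item With polynomial extra time, both APS--MXS algorithms of~\cite{AAM26} can return witnesses with $b_i\le\frac76\xi_i$ and keep all their guarantees. Unless $\mathrm P=\mathrm{NP}$, no smaller constant is possible, even in pseudopolynomial time.
\item Consider the task of distinguishing exact MXS allocations from allocations that are not $\alpha$-MXS. It is solvable in polynomial time for $\alpha\le6/7$. For every fixed $6/7<\alpha\le1$ it is strongly NP-hard, even for identical valuations and a given allocation that is complete, EFL and $\frac34$-APS.
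\end{enumerate}
\end{corollary}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Quantity & Achievable & Limit\\
\midrule
APS factor, $n\ge5$ & $\frac{2n}{3n-1}$, with EFL~\cite{AAM26} & at most $11/12$\\[3pt]
Witness ratio in polynomial time & $7/6$ & $7/6$, unless $\mathrm P=\mathrm{NP}$\\[3pt]
Time for ratio $1+\eps$ ($n\ge3$, $\eps\le\eps_0<\frac16$) & $2^{O(n/\eps)}\poly(\ell)$ & no $2^{o(n/\eps)}\poly(\ell)$, under ETH\\
\bottomrule
\end{tabular}
\caption{Bounds for additive valuations. Entries without a citation are proved here.}
\end{table}

\subsection{Technical overview}

\paragraph{A parity obstruction for APS.}
Our example has three goods of each of the values $10,6,4,1$. Suitable weights, which are not proportional to the values, show that five bundles of value at least $12$ could waste no weight. Without waste, the goods of value $6$ must be used in pairs. Three goods can be paired fractionally, but not integrally.

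\paragraph{A jump in MXS.}
Take two agents, four goods of value $1$, and many tiny goods of total value $3$. The tiny goods form the distinguished bundle of a witness of value $3$. If their total is slightly smaller, the distinguished bundle must contain a unit good, and MXS jumps to about $7/2$. With more agents, we make this jump depend on an NP-hard question about many bundles of four nearly equal goods. Bundles of $k+1$ goods give a jump of $1+\frac1{2k}$. We encode a formula of size $\Omega(nk)$ in them, which yields the exponent $n/\eps$.

\paragraph{Why larger jumps are easy.}
If a bundle's score exceeds the distinguished value, an exchange removes the violation. The new value exceeds that score by at most half of the bundle's smallest good. For bundles with at least five goods, the loss is a factor of at most $9/8$, which leaves room for rounding. Bundles with at most three goods can be formed greedily with no error. Four goods are the critical case. We round their distances from a third of the threshold on successively finer grids, and thereby reach exactly $7/6$.

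\paragraph{Organization.}
Section~\ref{sec:aps} gives the APS example. Sections~\ref{sec:alg} and~\ref{sec:scheme} compute witnesses, and Section~\ref{sec:hard} proves the matching lower bounds.

\subsection{Further related work}

\emph{Impossibility of share guarantees.}
Babaioff, Ezra, and Feige~\cite{BEF21} showed that APS can exceed MMS. For MMS, the bound $39/40$~\cite{FST21} preceded those cited above. The number $11/12$ also appears in an example of Feige and Norkin~\cite{FN22}, but there one agent is measured against $v(M)/n$, which can exceed her APS. Our parity argument is modeled on cutting-stock instances without the integer round-up property, especially the instance with capacity $18$ and sizes $9,7,6,4$; see~\cite{RD08}.

\emph{The minimum EFX share.}
Besides the hardness of exact evaluation~\cite{CGRSV23}, it is weakly NP-hard to output a number between MXS and the residual maximin share~\cite{AAM26}. Neither result gives a constant gap. MXS is not monotone in the valuation~\cite{AFMMR26}. Qin~\cite{Q26} determines the fraction of MMS implied by EFX, and Deltl~\cite{D26} proves hardness of minimizing a separate cost over EFX allocations.

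\emph{Packing and scheduling.}
Bounding a bundle's value after removing its smallest good is the constraint of strong open-end bin packing~\cite{EL08}, where the objective is the number of bins. We use the rounding and pattern enumeration of Hochbaum and Shmoys~\cite{HS87}, and their idea of processing one scale at a time~\cite{HS88}. The fact that greedy insertion in nonincreasing order controls scores is used in~\cite{AAM26}. Our reduction for triples is a sparse form of a construction in~\cite{GJ79}. Our reduction for larger groups is in the spirit of the ETH lower bounds for packing in~\cite{JLL16,BDW26}.

\section{Preliminaries}\label{sec:prelim}

Partitions may contain empty bundles. We write $B+g$ and $B-g$ for adding and removing a good, and $x_+=\max\{x,0\}$. The \emph{repair cost} of a bundle is
\[
h(B)=\tfrac12\bigl(s(B)+v(B)\bigr).
\]
For nonempty $B$, this equals $s(B)+\frac12\min_{g\in B}v(g)$.

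We use two immediate facts. None of $v,s,h$ increases when a good is removed or replaced by one of no greater value. If every good is replaced by one worth at most $\gamma$ times as much, each of $v,s,h$ grows by a factor of at most $\gamma$.

Our algorithms first scale all values to integers. They set aside goods of value zero and add them to $T$ at the end; this does not change $\xi$. The case $n=1$ is trivial. If fewer than $n$ goods remain, singletons give a witness of value zero. We may therefore assume that all values are positive integers and $m\ge n\ge2$, so that $\xi\ge1$.

\emph{Greedy insertion} of a set of goods into given bundles takes the goods in nonincreasing order of value and puts each into a currently least valuable bundle.

\section{A ceiling for APS from twelve goods}\label{sec:aps}

\begin{proof}[Proof of Theorem~\ref{thm:aps}]
Take the following goods. The weights are used only in the analysis.
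\[
\begin{array}{l|ccccc}
\text{goods}&a_1,a_2,a_3&b_1,b_2,b_3&c_1,c_2,c_3&d_1,d_2,d_3&e_1,\ldots,e_{n-5}\\\hline
\text{value}&10&6&4&1&12\\
\text{weight}&4&3&2&1&6
\end{array}
\]

\emph{The APS is at least $12$.}
With indices modulo three, list the ten bundles
\[
\{a_i,c_i\},\quad\{a_i,d_i,d_{i+1}\},\quad\{b_i,b_{i+1}\}\quad(i=1,2,3),
\qquad\{c_1,c_2,c_3\},
\]
followed by two copies of each singleton $\{e_j\}$. These $2n$ bundles all have value at least $12$, and every good lies in exactly two of them. Under any prices of total one, their prices sum to two. One of them therefore costs at most $1/n$.

\emph{The MMS is at most $11$.}
A bundle of weight at most five has value at most $11$. Indeed, if it contains some $a_i$, it contains at most one further good, of value $1$. Otherwise its value is at most twice its weight.

Suppose that all bundles of an $n$-partition have value at least $12$. Each has weight at least six. The total weight is $6n$, so each has weight exactly six. No bundle contains all three goods $b_i$, so some bundle contains exactly one. Its other goods have total weight three and are of types $c$ and $d$. Their value is at most $4+1$. The bundle is thus worth at most $11$, a contradiction.
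\end{proof}

\section{MXS witnesses within a factor of $7/6$}\label{sec:alg}

\subsection{Repairing a partition}

In a partition $(T;B_1,\ldots,B_{n-1})$, call $B_j$ \emph{violating} if $s(B_j)>v(T)$.

\begin{lemma}[Repair]\label{lem:repair}
Any partition $(T;B_1,\ldots,B_{n-1})$ can be turned, in polynomial time, into a witness of value at most
\[
\max\bigl(\{v(T)\}\cup\{h(B_j):B_j\text{ is violating}\}\bigr).
\]
\end{lemma}

\begin{proof}
Let $B$ be violating, let $g$ be a least valuable good of $B$, and put $\sigma=s(B)=v(B-g)$. We repartition $T\cup B$ into $T'$ and $B'$.

\emph{Case 1: $v(T+g)<\sigma$.} Set $T'=T+g$ and $B'=B-g$. Then $v(T)<v(T')\le h(B)$.

\emph{Case 2: $v(T+g)\ge\sigma$.} Let $X$ consist of the goods of $T$ worth less than $g$. Insert $X$ greedily into the two bundles
\[
C_1=B-g,\qquad C_2=(T\setminus X)+g.
\]
Let $T'$ be the less valuable resulting bundle and $B'$ the other. Since $v(T)<\sigma$,
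\[
v(T')\le\tfrac12\bigl(v(T)+v(B)\bigr)\le h(B).
\]
Next we show $v(T')\ge\sigma$. The first bundle starts at value $\sigma$. If it ever receives a good, the second bundle has value at least $\sigma$ at that moment. If it never does, the second bundle ends as $T+g$, of value at least $\sigma$.

Finally, $B'$ is not violating. If it received a good of $X$, the last such good is a least valuable one in $B'$. Its score is then its value just before that insertion, which was the smaller of the two values and is at most $v(T')$. Otherwise $B'$ is one of the initial bundles, and $s(C_1)\le\sigma$ and $s(C_2)=v(T\setminus X)<\sigma$.

Repeat this step while a violating bundle exists. The distinguished value increases, so a nonviolating bundle never becomes violating. Every violating bundle is therefore a subset of an initially violating one, which gives the stated bound. The number of goods in violating bundles falls in each step, so there are at most $m$ steps.
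\end{proof}

\subsection{Bundles with at most four goods}

We begin with the critical case. A \emph{quadruple} is a bundle of four goods.

\begin{lemma}[Quadruples]\label{lem:four}
Given $t$ and a set $F$ that can be partitioned into quadruples of score at most $t$, one can find in polynomial time a partition of $F$ into quadruples of repair cost at most $7t/6$.
\end{lemma}

\begin{proof}
Order $F$ by nondecreasing value, breaking ties once and for all. An \emph{interval} is a set of consecutive goods in this order, possibly empty. Form a directed graph whose vertices are the unions of at most $36$ intervals. It has an arc from $R$ to $R'\subset R$ if $R\setminus R'$ is a quadruple of repair cost at most $7t/6$. The graph has polynomial size, so it suffices to show that it has a path from $F$ to $\varnothing$.

Call $R\subseteq F$ \emph{packable} if it can be partitioned into quadruples of score at most $t$. Put $x(g)=v(g)-t/3$. For nonempty packable $R$, let $D=D(R)=-\min_{g\in R}x(g)$. Any three goods of one quadruple have nonpositive total $x$. Hence $D\ge0$ and
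\begin{equation}\label{eq:range}
-D\le x(g)\le2D\qquad(g\in R).
\end{equation}
If $D>0$, let $w=w(R)$ be the number in $(D/12,D/6]$ of the form $2^j$ with $j\in\mathbb Z$. The \emph{$w$-cells} are the intervals $\{g\in F:(i-1)w<x(g)\le iw\}$ for $i\in\mathbb Z$. By~\eqref{eq:range}, $R$ meets only cells with $-11\le i\le24$, of which there are $36$.

Start with $R=F$. While $R$ is nonempty and $D(R)>0$, we maintain that $R$ is packable and meets every $w(R)$-cell in an interval. Fix a packing of $R$. Let $g$ be the first good of $R$ and let $\{g,g_1,g_2,g_3\}$ be its quadruple. Form a quadruple $B$ from $g$ as follows: for each cell that contains $j$ of $g_1,g_2,g_3$, add the last $j$ goods of $R-g$ in that cell.

The quadruple $B$ arises from the old one by swaps within cells, none of which increases the value of a good in another quadruple. Thus $R'=R\setminus B$ is packable. Moreover,
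\[
h(B)\le t+3w+\tfrac12\bigl(t/3-D\bigr)\le7t/6.
\]
We removed only ends of intervals, so $R'$ meets each $w(R)$-cell in an interval and is a vertex of the graph. If $R'$ is nonempty, then $D(R')\le D(R)$. If also $D(R')>0$, the $w(R')$-cells refine the $w(R)$-cells, and the invariant persists.

Once $D(R)=0$, all remaining goods have value $t/3$ by~\eqref{eq:range}. Repeatedly remove the last four. These quadruples have repair cost $7t/6$, and the number of intervals does not increase.
\end{proof}

Call a bundle \emph{$t$-simple} if its score is at most $t$ and it has either at most three goods, or exactly four goods, each worth at most $t/2$. This property survives increasing $t$ and replacing goods by less valuable ones.

\begin{lemma}[Simple bundles]\label{lem:simple}
There is a polynomial-time procedure that, given $F,q,t$, either fails or returns a $q$-partition of $F$ in which every bundle $B$ satisfies $s(B)\le t$ or $h(B)\le7t/6$. It does not fail if $F$ has a partition into $q$ bundles that are $t$-simple.
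\end{lemma}

\begin{proof}
Try all possibilities for the numbers of bundles of sizes $0,\ldots,4$, run the steps below, and check the result. Consider the numbers that belong to a partition into $t$-simple bundles. We show that such a partition can be made to agree with Steps 1--3. Each swap gives the other bundle involved a good of no greater value, so that bundle stays simple.

\emph{Step 1: singletons and pairs.}
Use the most valuable goods as the singletons. Every singleton is simple, so swaps achieve this. Each remaining good lies in a bundle of size at least two and is therefore worth at most $t$. Any two such goods form a simple bundle. We may thus use the most valuable remaining goods for the pairs, paired arbitrarily.

\emph{Step 2: triples with a good above $t/2$.}
While a remaining good $a$ has $v(a)>t/2$, it must lie in a triple. Both of its partners are worth at most $t-v(a)$. Conversely, any two goods obeying this bound form a simple triple with $a$. By swaps, we may give $a$ the two most valuable remaining goods that obey the bound.

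\emph{Step 3: the other triples.}
All remaining goods are now worth at most $t/2$, so any three form a simple bundle. Use the most valuable ones for the remaining triples.

The goods still left can be partitioned into quadruples of score at most $t$. Apply Lemma~\ref{lem:four}.
\end{proof}

\subsection{Small goods}\label{sec:small}

Fix $0<\delta<1$ and an optimal witness with distinguished bundle $T^*$. Let $z$ be the power of two with $z\le\xi<2z$. Our algorithms try all powers of two between $1$ and $v(M)$. Call a good \emph{huge} if its value is at least $2z$, \emph{small} if its value is at most $\delta z$, and \emph{large} otherwise. Let $S$ be the set of small goods, in any fixed order.

In the optimal witness, each huge good forms a singleton other than $T^*$. We keep these singletons. Let $B_1^*,\ldots,B_q^*$ be the other nondistinguished bundles, so $q$ is determined by $z$. Write $K$ for the set of large goods in $T^*$, and $L_j$ for the set of large goods in $B_j^*$. All these sets have score below $2z$, so
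\begin{equation}\label{eq:count}
|K|,\ |L_j|\le2/\delta+1.
\end{equation}

\begin{lemma}[Filling]\label{lem:fill}
Let $L_1',\ldots,L_q'$ be disjoint bundles of large goods, each of score at most $b$. If $S'\subseteq S$ satisfies $v(S')\le\sum_j(b-v(L_j'))_+$, then greedy insertion of $S'$ keeps all scores at most $b$.
\end{lemma}

\begin{proof}
Before any insertion, the value already inserted is less than $\sum_j(b-v(L_j'))_+$. Hence some bundle has value below $b$. The inserted good is a least valuable good of its new bundle, so the new score is below $b$.
\end{proof}

\begin{lemma}[A surplus of small goods]\label{lem:surplus}
Let $\gamma\ge1$, and let $L_1',\ldots,L_q'$ satisfy $v(L_j')\le\gamma v(L_j)$. Suppose that $v(K\cup S)\ge\gamma(1+\delta)\xi$. Then $S$ has a prefix $P$ such that $b=v(K\cup P)$ satisfies
\[
\gamma(1+\delta)\xi\le b\le\gamma(1+\delta)\xi+\delta\xi,
\qquad
v(S\setminus P)\le\sum_j\bigl(b-v(L_j')\bigr)_+.
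\]
\end{lemma}

\begin{proof}
Take the shortest prefix for which $b\ge\gamma(1+\delta)\xi$. The upper bound follows because $v(K)\le\xi$ and small goods are worth at most $\delta\xi$.

If $B_j^*$ contains a small good, then $v(B_j^*)\le(1+\delta)\xi$, and so $v(L_j')+v(B_j^*\cap S)\le b$. Thus $v(B_j^*\cap S)\le(b-v(L_j'))_+$ for every $j$. Since $b\ge\xi$, we have $v(P)\ge v(T^*\cap S)$. Therefore $v(S\setminus P)\le\sum_jv(B_j^*\cap S)$, which proves the last inequality.
\end{proof}

\subsection{The polynomial-time algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Set $\delta=1/27$. Split the large goods into a constant number of classes, such that values in one class differ by a factor of at most $1+\delta$. The \emph{pattern} of a set of large goods records how many it has from each class. By~\eqref{eq:count}, only constantly many patterns are relevant. There are hence polynomially many choices for $z$, for $K$, for a multiset of at most $q$ patterns, and for a prefix of $S$.

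For every choice, we attempt both constructions below and apply Lemma~\ref{lem:repair} to each $n$-partition obtained. We return the best resulting witness. It remains to show that one choice gives value at most $7\xi/6$.

\emph{Case 1: $v(K\cup S)\ge(1+\delta)^2\xi$.}
Choose the patterns of $L_1,\ldots,L_q$, and partition the large goods outside $K$ arbitrarily into bundles $L_j'$ with these patterns. Then $v(L_j')\le(1+\delta)v(L_j)$ and $s(L_j')\le(1+\delta)\xi$. Take the prefix $P$ from Lemma~\ref{lem:surplus} with $\gamma=1+\delta$. Set $T=K\cup P$ and insert $S\setminus P$ greedily into the $L_j'$. By Lemma~\ref{lem:fill}, this is a witness. Its value is at most $(1+4\delta)\xi<7\xi/6$.

\emph{Case 2: $v(K\cup S)<(1+\delta)^2\xi$.}
Set $T=K\cup S$. It contains $T^*$, so $\xi\le v(T)<7\xi/6$.

Consider a bundle $L_j$ that is not $\xi$-simple. It has at least five goods, or it has four goods, one worth more than $\xi/2$. As its score is at most $\xi$, its smallest good is worth at most $\xi/4$ in both cases. Thus $h(L_j)\le9\xi/8$. Choose the patterns of these nonsimple bundles, and realize them using the \emph{most valuable} goods outside $K$ in each class. Every resulting bundle has repair cost at most
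\[
\tfrac98(1+\delta)\xi=\tfrac76\xi.
\]

Let $F$ be the set of unused large goods, and let $q'$ be the number of simple bundles among the $L_j$. In each class, $F$ has as many goods as those simple bundles do, and they are the least valuable ones outside $K$. Hence $F$ has a partition into $q'$ bundles that are $\xi$-simple. The procedure of Lemma~\ref{lem:simple} therefore succeeds on $(F,q',t)$ for all $t\ge\xi$.

Run binary search on the integers from $-1$ to $2z$, treating $-1$ as a failure. It finds $t$ such that the procedure succeeds at $t$ and fails at $t-1$. The failure implies $t\le\xi$, with no need for monotonicity below $\xi$. Each returned bundle has score at most $\xi\le v(T)$ or repair cost at most $7\xi/6$.

Every violating bundle of the assembled partition thus has repair cost at most $7\xi/6$. Lemma~\ref{lem:repair} completes the proof.
\end{proof}

The degree of this polynomial is large, and we have not tried to reduce it.

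\section{MXS witnesses of arbitrary accuracy}\label{sec:scheme}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}(a)]
Use Section~\ref{sec:small} with $\delta=\eps/2$. By~\eqref{eq:count}, we may skip every $z$ for which the number $r$ of large goods exceeds $n(2/\delta+1)$. Try every set $K$ of large goods and every prefix $P$ of $S$, and put $b=v(K\cup P)$.

Among the $q$-partitions $(L_j')$ of the other large goods with all scores at most $b$, find one maximizing $\sum_j(b-v(L_j'))_+$. Dynamic programming over subsets, adding one bundle at a time, does this in time $3^r\poly(\ell)$. If the maximum is at least $v(S\setminus P)$, Lemma~\ref{lem:fill} gives a witness of value $b$. Return the best witness found. The total time is $6^r\poly(\ell)=2^{O(n/\eps)}\poly(\ell)$.

Consider the correct $z$ and $K$. If $v(K\cup S)<(1+\delta)\xi$, the choice $P=S$ succeeds, because $b\ge\xi$ and no small good remains. Otherwise, Lemma~\ref{lem:surplus} with $\gamma=1$ and $L_j'=L_j$ gives a successful prefix. In both cases $b\le(1+2\delta)\xi=(1+\eps)\xi$.

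\emph{Two agents.}
Order the goods so that $v(g_1)\ge\cdots\ge v(g_m)$. In an optimal witness, $M\setminus T$ is nonempty. Guess its last good $g_i$. Then $T=X\cup\{g_{i+1},\ldots,g_m\}$ for some $X\subseteq\{g_1,\ldots,g_{i-1}\}$. Such a set defines a witness exactly when $2v(T)\ge v(M)-v(g_i)$.

Build candidates for $X$ by considering one good at a time. After each step, keep the empty set and one most valuable candidate in each value range $[\lambda^j,\lambda^{j+1})$, where $\lambda=1+\eps/(2m)$. There are $\poly(\ell,1/\eps)$ ranges. By induction, every $X$ has a retained counterpart $X'$ with
\[
v(X)\le v(X')\le\lambda^mv(X)\le(1+\eps)v(X).
\]
The counterpart of an optimal $X$ therefore gives the required witness.
\end{proof}

\section{Hardness of computing better witnesses}\label{sec:hard}

We reduce from the following problem, for $k\ge3$. An instance of \textsc{$k$-Grouping} with $q$ groups consists of lists $X,Y,Z$ of $q$, $(k-2)q$ and $q$ integers, whose overall sum is zero. It is \emph{solvable} if the entries can be split into $q$ groups of sum zero, each with one entry of $X$, $k-2$ entries of $Y$, and one entry of $Z$.

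\subsection{The gap construction}

Take such an instance, with all absolute values at most $A$. For an integer $R\ge5$, put
\[
\Gamma=kA+1,\qquad u=(k+1)^2\Gamma,\qquad W=Ru,\qquad t=kW.
\]
For any $n\ge q+1$, create the following goods:
\begin{itemize}
\item for each $x\in X$, one \emph{$X$-good} of value $W+k\Gamma+x$;
\item for each $y\in Y$, one \emph{$Y$-good} of value $W-\Gamma+y$;
\item for each $z\in Z$, \emph{two} \emph{$Z$-goods} of value $W-2\Gamma+z$;
\item $kR$ \emph{light} goods of value $u$, whose total value is $t$;
\item $n-q-1$ \emph{padding} goods of value $(k+1)W$.
\end{itemize}
Call the $(k+1)q$ goods of the first three kinds \emph{heavy}. Each has value within $(k+1)\Gamma$ of $W$. Consequently,
\begin{equation}\label{eq:heavy}
\text{any $j\le k+1$ heavy goods have total value in $[jW-u,\;jW+u]$.}
\end{equation}

\begin{lemma}[The heavy goods encode the instance]\label{lem:heavy}
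The instance is solvable if and only if the heavy goods can be partitioned into $q$ bundles of size $k+1$ and score at most $t$.
\end{lemma}

\begin{proof}
Given a solution, form one bundle from each group, including both copies of its $Z$-good. These copies are the least valuable goods of the bundle. Its score is therefore $kW+(k-(k-2)-2)\Gamma=t$.

Conversely, take such a partition. Any $k$ goods of one bundle are worth at most $t$. Two $X$-goods and any $k-2$ other heavy goods are worth at least $t+4\Gamma-kA>t$. So each bundle has at most one $X$-good, and by counting exactly one. An $X$-good and $k-1$ $Y$-goods are worth at least $t+\Gamma-kA>t$. So each bundle has exactly $k-2$ $Y$-goods, and hence two $Z$-goods.

The score of a bundle is at least its value minus the average value of its two $Z$-goods. Equality requires these two goods to have equal values. The lower bounds sum to $qt$, because the entries of the instance sum to zero. Thus every bundle has score exactly $t$ and two equally valuable $Z$-goods. Deleting one of these from each bundle gives a solution.
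\end{proof}

\begin{lemma}[The MXS gap]\label{lem:gap}
If the instance is solvable, then $\xi\le t$. Otherwise,
\[
\xi\ge\bigl(k+\tfrac12\bigr)W-2u=\Bigl(1+\frac{1-4/R}{2k}\Bigr)t.
\]
\end{lemma}

\begin{proof}
In the solvable case, let $T$ be the set of light goods, partition the heavy goods by Lemma~\ref{lem:heavy}, and leave the padding goods as singletons.

Now let the instance be unsolvable, and suppose that a witness has value $b=v(T)<(k+\frac12)W-2u$. Each padding good is a singleton other than $T$. Disregard these singletons, leaving $T$ and $q$ other bundles. By~\eqref{eq:heavy}, any $k+1$ heavy goods are worth more than $b$. Hence $T$ has at most $k$ heavy goods, and any other bundle with at least $k+1$ heavy goods consists of exactly $k+1$ goods. Call such a bundle \emph{full}.

If all $q$ bundles are full, then $T$ is the set of light goods and $b=t$. This contradicts Lemma~\ref{lem:heavy}.

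So $r\ge1$ of the $q$ bundles are not full. Together with $T$, they contain all light goods and exactly $r(k+1)$ heavy goods. Applying~\eqref{eq:heavy} to each of these $r+1$ bundles shows that their average value is at least
\[
\frac{kW+r(k+1)W}{r+1}-u\ge\bigl(k+\tfrac12\bigr)W-u.
\]
However, each of them is worth less than $(k+\frac12)W-u$. One that contains a light good is worth at most $b+u$. One that does not is worth at most $kW+u$, and $W>4u$. This is a contradiction.
\end{proof}

\subsection{Grouping instances of linear size}

To obtain the exponent $n/\eps$, we need hard instances with $qk=O(N)$ over the whole range of $q$ and $k$. We start from three-dimensional matching. An instance has three disjoint parts of equal size and a family $\mathcal T$ of triples, each with one element from every part. A \emph{perfect matching} is a subfamily covering each element exactly once. The next lemma is standard (see~\cite{GJ79,P94}); we include the construction to record its size.

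\begin{lemma}[Sparse matching instances]\label{lem:3dm}
A 3-CNF formula with $N$ clauses can be transformed in polynomial time into a matching instance that has a perfect matching exactly when the formula is satisfiable. It has $E\le42N$ elements, each lying in one, two or three triples. In particular, $|\mathcal T|\le E$.
\end{lemma}

\begin{proof}
For a variable with $d\ge1$ occurrences, take elements $a_i,b_i$ and \emph{tips} $p_i,\bar p_i$ for $i\in\mathbb Z_d$, with triples $(a_i,b_i,p_i)$ and $(a_{i+1},b_i,\bar p_i)$. Disjoint triples can cover the $a_i$ and $b_i$ in exactly two ways. One leaves all $p_i$ free and represents true. The other leaves all $\bar p_i$ free.

For each clause, take two new elements. For each of its literals, form a triple from these two elements and a tip. If the literal is the $i$th occurrence of its variable, the tip is $p_i$ or $\bar p_i$ according to its sign. Disjoint triples can cover all non-tips exactly when the formula is satisfiable. So far there are at most $14N$ elements.

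Take three copies, rotating the parts so that the tips lie in a different part in each copy. For each tip, add the triple of its three copies. A perfect matching covers the non-tips of each copy. Conversely, use the same cover of the non-tips in all copies, and cover the free tips by the added triples.
\end{proof}

In the next two lemmas, we describe list entries as integer vectors. To obtain integers, read the coordinates as signed digits in a base exceeding $k$ times the largest absolute coordinate. This map is linear, and it sends a sum of $k$ entries to zero only if that sum is the zero vector.

\begin{lemma}[Groups of three]\label{lem:three}
An instance from Lemma~\ref{lem:3dm} reduces in polynomial time to \textsc{$3$-Grouping} with $q=3|\mathcal T|$ and integers of absolute value $\poly(N)$.
\end{lemma}

\begin{proof}
Number the elements of each part. For an element lying in $d$ triples, make $d$ copies, one with \emph{state} $\iota=1$ and the others with state $\iota=0$. Below, $a,b,c$ denote elements of the first, second and third part. Create these vectors in $\mathbb Z^5$:
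\[
\begin{array}{c|l|l}
&\text{for each copy, with its state }\iota&\text{for each }(a,b,c)\in\mathcal T\\\hline
X&(2,0,0,c,-2\iota)&-(0,a,b,0,2\iota)\quad\text{for }\iota=0,1\\
Y&(1,a,0,0,\iota)&+(0,a,b,0,2\iota)\quad\text{for }\iota=0,1\\
Z&(-1,0,b,0,\iota)&(0,0,0,0,0)\text{ and }(-2,-a,-b,-c,0)
\end{array}
\]
Each list has $3|\mathcal T|$ entries, and the overall sum is zero. Call the vectors $\pm(0,a,b,0,2\iota)$ positive and negative \emph{links}. The first coordinate allows only three kinds of zero-sum group, and the other coordinates determine their form:
\begin{enumerate}[label=(\roman*)]
\item two opposite links and a zero vector;
\item a negative link for $(a,b,\iota)$, and copies of $a$ and $b$, both in state $\iota$;
\item a positive link for $(a,b,\iota)$, a copy of $c$ in state $\iota$, and the vector $(-2,-a,-b,-c,0)$.
\end{enumerate}
In a solution, the links outside groups of kind~(i) can be matched in opposite pairs. This matches the groups of kind~(ii) with those of kind~(iii). Each triple of $\mathcal T$ thereby receives one copy of each of its elements, all in the same state. Every copy is used once, so the triples in state $1$ form a perfect matching.

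Conversely, given a perfect matching, give the copies in state $1$ to its triples and the other copies to the other triples. For each triple, form groups (ii) and (iii) using the links of its state, and a group (i) using its other two links.
\end{proof}

\begin{lemma}[Any even number of groups]\label{lem:stations}
For all integers $p\ge1$ and $k\ge6\lceil E/p\rceil+2$, an instance from Lemma~\ref{lem:3dm} reduces to \textsc{$k$-Grouping} with $q=2p$, in time $\poly(N,p,k)$.
\end{lemma}

\begin{proof}
Split the elements into $p$ blocks of size at most $\lceil E/p\rceil$. We build a directed multigraph with two vertices $a^-,a^+$ for each block $a$. If a triple $J\in\mathcal T$ meets exactly the blocks $a_1,\ldots,a_r$, where $1\le r\le3$, add a cycle of new arcs
\[
C_J:\quad a_1^-\to a_1^+\to a_2^-\to\cdots\to a_r^+\to a_1^-.
\]
Each vertex is incident with at most $6\lceil E/p\rceil\le k-2$ arcs.

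Use one coordinate for each arc, each triple and each element. An arc $f$ of $C_J$ yields two $0/1$ vectors. Its \emph{plain} vector has a one only at $f$. Its \emph{marked} vector has ones at $f$ and $J$ and, if $f$ has the form $a^-\to a^+$, also at the elements of $J$ in block $a$.

The \emph{target} of a vertex has a one at each incident arc and at each triple whose cycle visits the vertex. At an element of block $a$ that lies in $d$ triples, the target of $a^-$ is $1$ and that of $a^+$ is $d-1$. All other coordinates are zero. In every coordinate, the sum of the targets equals the sum of the arc vectors.

Let $X$ consist of the negated targets. Let $Y$ consist of the arc vectors, padded with zero vectors to length $(k-2)q$. Let $Z$ consist of $q$ zero vectors.

A solution assigns the arc vectors to the vertices so that every target is met. The coordinate of an arc forces its two vectors to go to its two ends, one to each. The coordinate of $J$ forces every vertex of $C_J$ to receive exactly one marked vector of that cycle. Hence these marked vectors go either all to the tails or all to the heads. Select $J$ in the first case. The element coordinates at the vertices $a^-$ now say that every element lies in exactly one selected triple.

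Conversely, given a perfect matching, send the marked vectors of its cycles to the tails and the other marked vectors to the heads. Send each plain vector to the other end of its arc. All targets are met. Each vertex receives one vector per incident arc, so the zero vectors complete the groups.
\end{proof}

\subsection{The two lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Choose a constant $R\ge5$ with $(1-4/R)/6>\eps$. Combine Lemmas~\ref{lem:3dm}, \ref{lem:three} and~\ref{lem:gap} with $k=3$ and $n=q+1$. The number of goods and all values are polynomial in $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}(b)]
Apply Lemma~\ref{lem:3dm} to the formula.

\emph{Case 1: $\eps>1/100$.}
Here $n\ge130N$, and Lemma~\ref{lem:three} gives $q\le126N<n$. Apply Lemma~\ref{lem:gap} with $k=3$ and a constant $R$ for which $(1-4/R)/6>\eps_0$.

\emph{Case 2: $\eps\le1/100$.}
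Set $k=\lfloor1/(5\eps)\rfloor$ and $p=\lfloor(n-1)/2\rfloor\ge n/4$. Then
\[
6\lceil E/p\rceil+2\le\frac{1008N}{n}+8\le\frac{0.08}{\eps}+\frac{0.08}{\eps}\le k.
\]
Lemma~\ref{lem:stations} gives an instance with $q=2p<n$. Apply Lemma~\ref{lem:gap} with $R=8$. The resulting ratio is $1+\frac1{4k}>1+\eps$.

In both cases $N\le n/\eps$, so the construction takes time $\poly(n,1/\eps)$.
\end{proof}

\subsection{Consequences and scope}

\begin{proof}[Proof of Corollary~\ref{cor:allocations}]
For (a), compute a second witness for each agent by Theorem~\ref{thm:threshold}(a) and output the one of smaller value. Lowering $b_i$ preserves the inequalities $v_i(A_i)\ge(1-\eps)b_i$ and $v_i(A_i)\ge b_i$. Optimality follows from Theorem~\ref{thm:threshold}(b).

For (b), compute witnesses with $\xi_i\le b_i\le\frac76\xi_i$, and accept if $v_i(A_i)\ge\frac67b_i$ for all $i$. Every MXS allocation is accepted, and every accepted allocation is $\frac67$-MXS.

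For hardness, use the instance in the proof of Theorem~\ref{thm:threshold}(b), with $1/\alpha<1+\eps<7/6$, and give all agents its valuation. One agent receives the light goods, worth $t=3W$. Every other agent receives one $X$-good, one $Y$-good and two $Z$-goods, chosen arbitrarily. All bundles have values in $[3W,4W]$. Since $\tau\le v(M)/n\le4W$, the allocation is $\frac34$-APS. It is EFL, because nobody envies the light bundle, and in any other bundle both the $X$-good and the rest are worth at most $3W$. If $\xi\le t$, the allocation is MXS. If $\xi>(1+\eps)t$, the first agent gets less than $\alpha\xi$.
\end{proof}

\begin{remark}[Greedy witnesses]\label{rem:greedy}
Take six identical agents and six goods of each of the values $6,3,1$. The unit goods, together with three bundles $\{6,6\}$ and two bundles $\{3,3,3\}$, form a witness of value $6$. The algorithms of~\cite{AAM26} start from greedy insertion into empty bundles, which gives six bundles of value $10$. The agents have equal thresholds, of at most $10$, so the first division serves all of them and no witness is updated. The output has $b_i=10\ge\frac53\xi_i$.
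\end{remark}

These lower bounds concern estimating MXS and checking a given allocation. They do not make it hard to \emph{find} an MXS allocation, which is possible in polynomial time~\cite{CGRSV23}.

\section{Conclusion}

For additive valuations, the witnesses in the framework of~\cite{AAM26} can be brought within $7/6$ of MXS in polynomial time, and this constant is optimal unless $\mathrm P=\mathrm{NP}$. For $n\ge3$ and $\eps$ at most any constant below $1/6$, ETH fixes the exponent of the running time at $\Theta(n/\eps)$. The APS factor cannot be raised above $11/12$ for any $n\ge5$.

The APS question is not settled. Is $\mu\ge\frac{11}{12}\tau$ for every additive valuation? Can different valuations, or the additional requirement of EFL, force a smaller factor? It would also be useful to reach the witness ratio $7/6$ with a polynomial of small degree.

\end{document}
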